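# No Spurious Local Optima in ICA of up to Four Strongly Super-Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the population criteria of parallel ICA: the Infomax likelihood, the mutual information, and sums of contrasts of whitened outputs. The sources are independent, symmetric and strongly super-Gaussian, with finite variance and at most one Gaussian. The nonlinearities are star-shaped and mildly regular, and for the mutual information the source densities are Lipschitz. We prove that every local minimum is separating when there are at most four sources. The same holds when at most three whitened outputs are extracted from any number of sources. Neither the sources nor the nonlinearities need be identical. With seven or more sources spurious minima can occur. The cases of five and six sources are left open.

## 1 Introduction

The local stability of separating solutions in ICA is well understood [1, 4]. Much less is known about whether other local optima exist. Benveniste, Goursat, and Ruget [3] excluded them for a single output by a condition on the shape of the source density. Palmer, Kreutz-Delgado, and Makeig [12] named this condition *strong* super- or sub-Gaussianity, and stated the super-Gaussian result for all star-shaped nonlinearities. Both theorems concern one output and identically distributed sources. Infomax [2], mutual information minimization, and symmetric FastICA [10] optimize all outputs together, and the argument of [3] does not reach them, because a rotation that improves one output may harm the others. Other global results concern the kurtosis of one output [5], or fourth-order approximations to the likelihood [11, 16]. The entropy is known to have spurious minima for multimodal sources [14].

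Here we treat the exact parallel criteria, for strongly super-Gaussian sources of finite variance, at most one of them Gaussian. Under the regularity assumptions of Theorem 4, we show that a group of outputs which remains mixed at a local minimum must involve at least five sources. In particular, there is no spurious minimum with two, three or four sources. Some limit on the number of sources is necessary, as Theorem 5 gives spurious minima for seven. We do not determine the exact threshold.

The proof has two parts. The first is that the cost of each output is strictly concave in its squared weights. For Gaussian scale mixtures, concavity follows by conditioning on the variances, as in Eskenazis, Nayar, and Tkocz [7] and Eskenazis and Gavalakis [6]. Section 2 constructs a substitute for the variance that serves for the whole class. The second part, in Section 3, is algebraic. At a mixing stationary point of small size we find a motion of all the outputs at once, along which every second-order term cancels except the one due to concavity.

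## 2 Definitions and Concavity in the Squared Weights

A symmetric density $p(x)=P(x^2/2)$ is *strongly super-Gaussian*, written $p\in SS_+$, if $\log P$ is convex on $(0,\infty)$ [12]. Since $p$ is integrable, $P$ is then convex and tends to zero, with $P'<0$.

**Definition 1** *A nonlinearity $\varphi(y)=F(y^2/2)$ is **admissible** if $F$ is concave, non-decreasing and not affine on $[0,\infty)$, and $\varphi$ is Lipschitz near the origin.*

Concavity of $F$ says that $\varphi'(y)/y$ is non-increasing on $(0,\infty)$, that is, $\varphi'$ is star-shaped downward. Admissibility implies $|\varphi'(y)|\le K(1+|y|)$ for some $K$. Examples are $\log\cosh y$, $\log(1+y^2)$, $-e^{-y^2/2}$, Huber's function, and $|y|^r$ for $1\le r<2$.

### 2.1 A hidden variance representation

It is asked in [12] whether $SS_+$ is the class of scale mixtures of some kernel. It is not. Such a kernel $K(x^2/2)$ would belong to $SS_+$, and we would have $e^{-\sigma}=\int K(\lambda\sigma)\,d\alpha(\lambda)$ for some positive measure $\alpha$. Then
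$$e^{-(\sigma+\sigma')/2}\le\int\sqrt{K(\lambda\sigma)K(\lambda\sigma')}\,d\alpha(\lambda)\le e^{-(\sigma+\sigma')/2},$$
by log-convexity and the Cauchy–Schwarz inequality. Equality forces $\log K$ to be affine, so the kernel is Gaussian. But $\max(e^{-2\sigma},e^{-\sigma-1})$ is log-convex and not smooth, so it is not a mixture of exponentials.

There is, however, a representation that agrees with a scale mixture to second order. For a measure $H$ on $(0,\infty)$, let $[H]$ be the rotation invariant measure on $\mathbb R^5$ that gives the shell $|\xi|^2/2\in d\sigma$ the mass $\frac23(2\sigma)^{3/2}H(d\sigma)$. If $H$ is a function, then $[H]$ has density $(2\pi)^{-2}H(|\xi|^2/2)$. One coordinate of a uniform point on the sphere of radius $r$ has density $\frac34r^{-3}(r^2-x^2)_+$. The first marginal of $[H]$ therefore has density
$$\int(\sigma-x^2/2)_+\,H(d\sigma),\tag{1}$$
which is Williamson's representation [15] of a function convex and decreasing in $x^2$.

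Write $IP(\sigma)=\int_\sigma^\infty P$. Up to normalization this is the zero-bias transform [9]. Suppose $P(x^2/2)$ is integrable, with finite second moment and Fourier transform $\chi(\omega^2/2)$. An integration by parts shows that $IP(x^2/2)$ has Fourier transform $-\chi'(\omega^2/2)$.

**Theorem 1** *Let $p(x)=P(x^2/2)$ be a density with finite fourth moment and characteristic function $\chi(\omega^2/2)$. Then $p\in SS_+$ if and only if there is a random pair $(\xi,V)\in\mathbb R^5\times\mathbb R$, with $E\{V^2\}<\infty$ and with law invariant under rotations of $\xi$, such that*
$$E\{V^re^{i\omega\xi^{(1)}}\}=(-1)^r\chi^{(r)}(\omega^2/2),\qquad r=0,1,2,\tag{2}$$
*where $\xi^{(1)}$ is the first coordinate of $\xi$.*

For a Gaussian scale mixture, one can take $V$ to be the random variance.

*Proof.* Let $p\in SS_+$. Then $P''$ is a positive measure. The density $g$ of its absolutely continuous part satisfies $gP\ge P'^2>0$ almost everywhere. Put
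$$\mu=-P'/g>0,\qquad v=P/g-\mu^2\ge0.\tag{3}$$
Let $\xi$ have law $[P'']$, whose marginal is $p$ by (1). Given $\xi$, let $V$ be Gaussian with mean $\mu(|\xi|^2/2)$ and variance $v(|\xi|^2/2)$. On a Lebesgue null set of radii that carries the singular part of $P''$, put $V=0$ instead. Then
$$E\{V;\ \xi\in\cdot\}=[-P'],\qquad E\{V^2;\ \xi\in\cdot\}=[P].$$
By (1) these measures have marginals $IP$ and $I^2P$. The second has total mass $\frac13\int x^4p(x)\,dx<\infty$. Taking Fourier transforms gives (2).

Conversely, assume (2). For real $\lambda$, the measure $E\{(1-\lambda V)^2;\ \xi\in\cdot\}$ is positive and rotation invariant, with no atom at the origin. So it equals $[H_\lambda]$ for some $H_\lambda\ge0$. By (2) its marginal is $P-2\lambda IP+\lambda^2I^2P$. Comparing with (1) and differentiating twice, we get
$$P''+2\lambda P'+\lambda^2P=H_\lambda\ge0$$
in the sense of distributions. Thus $P$ has a continuous version for which $e^{\lambda\sigma}P(\sigma)$ is convex for every $\lambda$. This is equivalent to log-convexity. ∎

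### 2.2 Closure under convolution

Let $s_1,\dots,s_m$ be independent with densities $P_j(x^2/2)$ in $SS_+$, and for $t\in(0,\infty)^m$ put $Y_t=\sum_j\sqrt{t_j}\,s_j$. When the fourth moments are finite, take independent pairs $(\xi_j,V_j)$ from Theorem 1, and put $\Xi_t=\sum_j\sqrt{t_j}\,\xi_j$. With $\tau=\omega^2/2$, the characteristic function of $Y_t$ is $\prod_j\chi_j(t_j\tau)$. For any $a\in\mathbb R^m$, the product rule and (2) give
$$\frac{d^r}{d\varepsilon^r}E\{e^{i\omega Y_{t+\varepsilon a}}\}=(-\tau)^r\,E\Big\{\Big(\sum_ja_jV_j\Big)^re^{i\omega\Xi^{(1)}_{t+\varepsilon a}}\Big\},\qquad r=0,1,2.\tag{4}$$

To remove the moment assumption we use *damping*. This means replacing $P_j(\sigma)$ by the normalized multiple of $e^{-\eta\sigma}P_j(\sigma)$, and letting $\eta\downarrow0$. The damped densities lie in $SS_+$ and converge in $L^1$.

**Theorem 2** *The density of $Y_t$ belongs to $SS_+$.*

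*Proof.* If the fourth moments are finite, (4) with $a=t$ shows that the pair $(\Xi_t,\sum_jt_jV_j)$ satisfies (2) for $Y_t$. In general, the densities of the damped sums converge in $L^1$, hence almost everywhere along a subsequence. Being convex in $x^2$, they then converge at every $x\ne0$, and log-convexity passes to the limit. ∎

### 2.3 Strict concavity

**Theorem 3** *Let $m\ge2$, and let $s_1,\dots,s_m$ be independent and strongly super-Gaussian, with finite variance and at most one Gaussian. Let $\varphi$ be admissible, and put $\Phi(t)=E\{\varphi(Y_t)\}$. For every $t\in(0,\infty)^m$ and $a\neq0$ there is a $\kappa>0$ such that, for all small $\varepsilon$,*
$$\Phi(t+\varepsilon a)+\Phi(t-\varepsilon a)-2\Phi(t)\le-\kappa\varepsilon^2 .$$

*Proof.* For a function $f$ on $[0,\infty)$ write
$$\Delta_\varepsilon f=E\{f(Y_{t+\varepsilon a}^2/2)\}+E\{f(Y_{t-\varepsilon a}^2/2)\}-2E\{f(Y_t^2/2)\}.$$

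*A lower bound.* Let $f$ be smooth, convex, and zero for large arguments, and put $\psi(y)=f(y^2/2)$. The mean of $\psi''''(\xi^{(1)})$ over the sphere of radius $r$ is
$$\frac{3}{4r^3}\int_{-r}^r(r^2-y^2)\psi''''(y)\,dy=\frac{3\,(r\psi''(r)-\psi'(r))}{r^3}=3f''(r^2/2).$$
If the fourth moments are finite, Fourier inversion in (4) and rotation invariance therefore give
$$\frac{d^2}{d\varepsilon^2}E\{\psi(Y_{t+\varepsilon a})\}=\frac34\,E\Big\{\Big(\sum_ja_jV_j\Big)^2f''\big(|\Xi_{t+\varepsilon a}|^2/2\big)\Big\}.$$
Condition on the $\xi_j$ and discard the singular parts of their laws. With the functions of (3) evaluated at $|\xi_j|^2/2$, put
$$q(\xi_1,\dots,\xi_m)=\Big[\Big(\sum_ja_j\mu_j\Big)^2+\sum_ja_j^2v_j\Big]\prod_j\frac{g_j}{(2\pi)^2}.$$
We obtain
$$\Delta_\varepsilon f\ \ge\ \frac34\int_{-\varepsilon}^{\varepsilon}(\varepsilon-|\delta|)\int_{\mathbb R^{5m}}q\;f''\big(|\Xi_{t+\delta a}|^2/2\big)\,d\xi\,d\delta.\tag{5}$$
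Under damping the left side converges, and $q$ converges almost everywhere. By Fatou's lemma, (5) holds without the assumption on fourth moments.

*Positivity on every fiber.* Fix $z\ne0$ in $\mathbb R^5$. We claim that $q$ does not vanish almost everywhere on the affine space $\{\Xi_t=z\}$.

Suppose it does, and take $j\neq l$. For almost every value of the remaining coordinates, $\sqrt{t_j}\,\xi_j+\sqrt{t_l}\,\xi_l$ is fixed at some $z'\ne0$. The lengths $(r,r')$ of these two summands range over the strip $|r-r'|<|z'|<r+r'$, and the induced measure has the same null sets as Lebesgue measure. The strip is open and projects onto $(0,\infty)$. On it, almost everywhere, $a_j\mu_j+a_l\mu_l$ is constant and $a_j^2v_j=0$.

If $a_j\ne0$, it follows that $\mu_j$ is almost everywhere constant near each point, hence on $(0,\infty)$, and that $v_j=0$ almost everywhere. By (3), $-P_j'/P_j=1/\mu_j$ is constant, so $s_j$ is Gaussian. Hence only one $a_j$ is nonzero. But then $q>0$ almost everywhere on the fiber, because $\mu_j>0$. This proves the claim.

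Now $q$ is a continuous function of the numbers $\mu_j,v_j,g_j$. So $\{q>0\}$ is a countable union of products $S_1\times\dots\times S_m$ of bounded rotation invariant sets, on each of which $q$ has a positive lower bound. By the claim, one such product meets the fiber in positive measure. Push Lebesgue measure on this product forward by $\Xi_{t+\delta a}$. The resulting density is a normalized convolution of $m\ge2$ indicator functions. It is rotation invariant, jointly continuous in $\delta$ and the space variable, and positive at $z$ when $\delta=0$.

Hence $|z|^2/2$ has an open neighborhood $N$ such that, for all small $\delta$, the inner integral in (5) is at least $\kappa'\int_Nf''$. Here $\kappa'>0$ does not depend on $f$.

*Conclusion.* Write
$$F(\sigma)=F(0)+b\sigma+\int\min(\sigma,c)\,\nu(dc),$$
where $\nu=-F''$ is a nonzero positive measure on $(0,\infty)$. Choose $z$ with $|z|^2/2$ in the support of $\nu$. Apply (5) to mollifications of $f_c(\sigma)=(c-\sigma)_+$. This gives $\Delta_\varepsilon f_c\ge0$ for all $c>0$, and $\Delta_\varepsilon f_c\ge\frac34\kappa'\varepsilon^2$ for $c\in N$. Since $\min(\sigma,c)=c-f_c(\sigma)$, and $\Delta_\varepsilon$ annihilates affine functions,
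$$\Delta_\varepsilon F=-\int\Delta_\varepsilon f_c\,\nu(dc)\le-\tfrac34\kappa'\nu(N)\,\varepsilon^2.\qquad∎$$

## 3 Local Optima in Parallel ICA

Let $\mathbf x=\mathbf A\mathbf s$, where $\mathbf A$ is an invertible $n\times n$ matrix and the sources have unit variance. The outputs are $\mathbf W\mathbf x=\mathbf C\mathbf s$, where $\mathbf C=\mathbf W\mathbf A$ has rows $\mathbf c_i$. The cost of output $i$ is either
$$J_i(\mathbf c)=E\{\varphi_i(\mathbf c\cdot\mathbf s)\}\qquad\text{or}\qquad J_i(\mathbf c)=h(\mathbf c\cdot\mathbf s),$$
where $h$ is differential entropy. We consider two criteria:
$$L(\mathbf W)=\sum_{i=1}^nJ_i(\mathbf c_i)-\log|\det\mathbf W|,\qquad\mathbf W\text{ invertible},$$
$$L_0(\mathbf W)=\sum_{i=1}^kJ_i(\mathbf c_i),\qquad\mathbf A\text{ orthogonal},\quad\mathbf W\mathbf W^T=\mathbf I_k .$$
With fixed nonlinearities, $L$ is the Infomax or quasi-likelihood criterion, and $L_0$ is the contrast of $k$-unit symmetric FastICA. With entropies, $L$ is the mutual information of the outputs up to a constant, and so is $L_0$ when $k=n$.

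Join output $i$ to source $j$ whenever $C_{ij}\ne0$. A connected component that contains an output is called a *block*. A block is *mixed* if it contains at least two sources. Since the rows of $\mathbf C$ are linearly independent, $\mathbf W$ is separating exactly when no block is mixed.

### 3.1 Up to four sources

**Theorem 4** *Let the sources be independent and strongly super-Gaussian, with unit variance and at most one Gaussian. Let every $\varphi_i$ be admissible. If any $J_i$ is an entropy, assume also that the source densities are Lipschitz. Then at any local minimum of $L$ or $L_0$, every mixed block has at least five sources and at least four outputs. In particular:*

1. *If $n\le4$, every local minimum of $L$ and of $L_0$ is separating.*
2. *If $k\le3$, every local minimum of $L_0$ is separating, for any $n$.*

*Proof.* **Removing the entropies.** We use the variational formula for entropy, as in [6, 7]. Suppose $J_i$ is an entropy. Let $p_i$ be the density of output $i$ at the local minimum, and put $\varphi_i=-\log p_i$. Then $h(\mathbf c\cdot\mathbf s)\le E\{\varphi_i(\mathbf c\cdot\mathbf s)\}$, with equality at $\mathbf c_i$. So the point remains a local minimum when $J_i$ is replaced by this upper bound.

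The density $p_i$ is Lipschitz, and it lies in $SS_+$ by Theorem 2. If $\mathbf c_i$ has two or more nonzero entries, then $p_i$ is not Gaussian, by Cramér's decomposition theorem. Thus $\varphi_i$ is admissible, except that it may be quadratic when $\mathbf c_i$ has a single nonzero entry. We shall not apply Theorem 3 to such rows.

Each $J_i$ is now continuously differentiable for $\mathbf c\ne0$, with gradient $E\{\varphi_i'(\mathbf c\cdot\mathbf s)\,\mathbf s\}$. Indeed, $\varphi_i'$ has at most linear growth and countably many jumps, and $\mathbf c\cdot\mathbf s$ has a density.

**Restricting to a block.** Suppose some mixed block has at most four sources or at most three outputs. We vary only its entries. From now on $\mathbf C$ denotes this block, and $k\times m$ its size. For $L$ the block is square and the determinant factors. For $L_0$ the rows outside the block stay orthogonal to it. There are three cases.

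- (a) The criterion is $L$, and $2\le k=m\le4$.
- (b) The criterion is $L_0$, and $2\le m\le4$. We complete $\mathbf C$ to an orthogonal matrix and give the added rows the cost $0$. The completed matrix is still a local minimum, so we may take $k=m$.
- (c) The criterion is $L_0$, with $k\le3$ and $m\ge5$.

Let $G_{ij}=\partial J_i/\partial C_{ij}$. The first-order conditions are
$$\mathbf G=\mathbf C^{-T}\ \text{ in (a)},\qquad\mathbf G=\boldsymbol\Lambda\mathbf C\ \text{ with }\boldsymbol\Lambda\text{ symmetric, in (b) and (c)}.$$

**The direction.** For $d\in\mathbb R^m$ let $\mathbf D=\operatorname{diag}(d)$. Put $\mathbf X=\mathbf C\mathbf D\mathbf C^{-1}$ in (a), and $\mathbf X=\mathbf C\mathbf D\mathbf C^T$ in (b) and (c). Choose signs $\theta_i=(-1)^i$ in (a) and (b), and $\theta_i=1$ in (c). We require
$$X_{il}=0\quad\text{whenever }i<l\text{ and }\theta_i=\theta_l.\tag{6}$$
These are homogeneous linear equations in $d$. In (a) and (b) there are $0,1,2$ of them for $m=2,3,4$. In (c) there are at most $3$. In every case there are at most $m-2$, so (6) has a non-constant solution $d$.

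Let $\alpha_i=X_{ii}$, let $\mathbf Y=\mathbf X-\operatorname{diag}(\alpha)$, and let $\boldsymbol\Theta=\operatorname{diag}(\theta)$. Define the matrix $\mathbf B$, with rows $\mathbf b_i$, by
$$B_{ij}=C_{ij}u_{ij},\qquad u_{ij}=\theta_i(d_j-\alpha_i).$$
If row $i$ has a single nonzero entry $C_{ij}$, then $\alpha_i=d_j$, and so $\mathbf b_i=0$. On the other hand, $\mathbf b_i\ne0$ for some original row. Otherwise $d$ would be constant on the support of each original row, hence constant, because the block is connected.

We have $1+\varepsilon u=\sqrt{1+2\varepsilon u}+\frac12\varepsilon^2u^2+O(\varepsilon^3)$. The squares of the numbers $C_{ij}\sqrt{1+2\varepsilon u_{ij}}$ are linear in $\varepsilon$, and zero entries stay zero. Apply Theorem 3 to each original row with $\mathbf b_i\ne0$, on its support, and use the continuity of the gradients. For some $\kappa>0$ this gives
$$\sum_i\big[J_i(\mathbf c_i+\varepsilon\mathbf b_i)+J_i(\mathbf c_i-\varepsilon\mathbf b_i)-2J_i(\mathbf c_i)\big]\le(R-\kappa)\,\varepsilon^2+o(\varepsilon^2),\tag{7}$$
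where
$$R=\sum_{i,j}G_{ij}C_{ij}(d_j-\alpha_i)^2 .$$
It remains to show that the determinant, or the constraint, cancels $R$ exactly.

**Case (a).** Since $\mathbf G=\mathbf C^{-T}$,
$$R=\sum_i\big((\mathbf X^2)_{ii}-\alpha_i^2\big)=\operatorname{tr}\mathbf Y^2 .$$
Also $\mathbf B\mathbf C^{-1}=\boldsymbol\Theta\mathbf Y$. So the second difference of $-\log|\det(\mathbf C+\varepsilon\mathbf B)|$ is $\varepsilon^2\operatorname{tr}\big((\boldsymbol\Theta\mathbf Y)^2\big)+O(\varepsilon^4)$. By (6),
$$\operatorname{tr}\mathbf Y^2+\operatorname{tr}\big((\boldsymbol\Theta\mathbf Y)^2\big)=\sum_{i\ne l}(1+\theta_i\theta_l)\,X_{il}X_{li}=0 .$$
With (7), the second difference of $L$ is at most $-\kappa\varepsilon^2+o(\varepsilon^2)$. This is impossible at a local minimum.

**Cases (b) and (c).** Here $\mathbf Y$ is symmetric, so (6) says that $\boldsymbol\Theta\mathbf Y=-\mathbf Y\boldsymbol\Theta$. Hence $\mathbf B\mathbf C^T=\boldsymbol\Theta\mathbf Y$ is skew-symmetric, and
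$$\mathbf C_\varepsilon=(\mathbf I+\varepsilon^2\mathbf B\mathbf B^T)^{-1/2}(\mathbf C+\varepsilon\mathbf B)=\mathbf C+\varepsilon\mathbf B-\tfrac12\varepsilon^2\mathbf B\mathbf B^T\mathbf C+O(\varepsilon^3)$$
has orthonormal rows. By (7) and $\mathbf G=\boldsymbol\Lambda\mathbf C$, the second difference of $L_0$ along this curve is at most
$$\big(R-\operatorname{tr}(\boldsymbol\Lambda\mathbf B\mathbf B^T)-\kappa\big)\,\varepsilon^2+o(\varepsilon^2).$$

The matrix $\mathbf B\mathbf B^T$ commutes with $\boldsymbol\Theta$. This is trivial in (c). In (b) we have $\mathbf B=\boldsymbol\Theta\mathbf Y\mathbf C$, so $\mathbf B\mathbf B^T=\mathbf Y^2$. The signs can therefore be dropped:
$$(\mathbf B\mathbf B^T)_{il}=\sum_jC_{ij}C_{lj}(d_j-\alpha_i)(d_j-\alpha_l).$$
On the other hand, $R=\sum_{i,l,j}\Lambda_{il}C_{ij}C_{lj}(d_j-\alpha_i)^2$. Symmetrizing in $i$ and $l$, we find
$$R-\operatorname{tr}(\boldsymbol\Lambda\mathbf B\mathbf B^T)=\frac12\sum_{i,l}\Lambda_{il}(\alpha_i-\alpha_l)^2(\mathbf C\mathbf C^T)_{il}=0 .$$
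Again the second difference is negative for small $\varepsilon$, a contradiction. ∎

The proof uses only that each cost is continuously differentiable and satisfies the conclusion of Theorem 3 in the squared weights. It therefore also applies to the nonstationarity criterion of Pham and Cardoso [13],
$$J_i(\mathbf c)=\frac1{2T}\sum_{\tau=1}^T\log\sum_j\sigma_j^2(\tau)\,c_j^2,$$
provided the variance profiles $\sigma_j^2(\cdot)$ are positive and linearly independent.

### 3.2 Seven sources

For $m=5$, the system (6) has at least four equations, and the dimension count fails. We now show that no argument can cover every $n$.

Let $\mathbf H_7$ be the circulant matrix with first row $\frac12(-1,1,1,0,1,0,0)$. It is a normalized weighing matrix [8], and hence orthogonal. Its zeros form a Fano plane. For $n\ge7$ put $\mathbf H=\mathbf H_7\oplus\mathbf I_{n-7}$. For any matrix $\mathbf B$, let $\mathbf B^0$ denote its part on the zero entries of $\mathbf H$.

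**Lemma 1** *If $\mathbf B\mathbf H^T$ is skew-symmetric and $\mathbf B^0=0$, then $\mathbf B=0$.*

*Proof.* The diagonal of $\mathbf B\mathbf H^T$ vanishes, which disposes of the identity block. So let $n=7$, and write $B_{ij}=H_{ij}u_{ij}$. Note that $\mathbf H^T\mathbf B$ is also skew-symmetric.

The supports of two rows $i,i'$ meet in exactly two columns $j,j'$, and the supports of these columns meet exactly in $i,i'$. The two skew-symmetries give
$$u_{ij}+u_{i'j}=u_{ij'}+u_{i'j'},\qquad u_{ij}+u_{ij'}=u_{i'j}+u_{i'j'}.$$
Hence $u_{ij}=u_{i'j'}$ and $u_{ij'}=u_{i'j}$.

Write $u(i,r)=u_{i,i+r}$ for $r\in\{0,1,2,4\}$, with indices modulo $7$. Taking $i'=i-1,\ i-2,\ i-4$ gives
$$u(i,1)=u(i-1,1),\qquad u(i,0)=u(i-1,2)=u(i-2,4)=u(i-4,1).$$
So $u$ is constant. The constant is zero, since the diagonal of $\mathbf B\mathbf H^T$ vanishes. ∎

By the lemma, there is a $b>0$ such that
$$\|\mathbf B^0\|\ge b\,\|\mathbf B\|\quad\text{whenever $\mathbf H+\mathbf B$ is orthogonal and $\mathbf B$ is small.}\tag{8}$$

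**Theorem 5** *Let $k=n\ge7$. Each of the following criteria has a non-separating local minimum for some i.i.d. sources whose law is a mixture of two centered Gaussians: $L$ with $\varphi_i(y)=|y|$, $L_0$ with $\varphi_i(y)=|y|$, and $L_0$ with entropies.*

*Proof.* A common rescaling of the sources only rescales the local minima of these criteria, so we need not normalize the variance. Let $s_j=\sqrt{V_j}\,Z_j$, where the $Z_j$ are standard Gaussian and all the variables are independent.

First take $\varphi_i(y)=|y|$. Let $V_j=(\gamma/\beta)^2$ with probability $\beta$, and $V_j=1$ otherwise. As $\beta\to0$ with $\gamma>0$ fixed,
$$\sqrt{\pi/2}\;E|\mathbf c\cdot\mathbf s|=E\Big\{\Big(\sum_jc_j^2V_j\Big)^{1/2}\Big\}\longrightarrow\|\mathbf c\|_2+\gamma\|\mathbf c\|_1,$$
uniformly on bounded sets. A strict local minimum of the limiting criterion gives a nearby local minimum for small $\beta$. So it suffices to find a non-separating one.

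Let $\mathbf h_i$ be the rows of $\mathbf H$, and put $r_i=\|\mathbf h_i\|_1$. For small $\mathbf B$,
$$\|\mathbf h_i+\mathbf b_i\|_1=r_i+r_i\,\mathbf h_i\cdot\mathbf b_i+\|\mathbf b_i^0\|_1 .$$
If $\mathbf H+\mathbf B$ is orthogonal, then $\mathbf h_i\cdot\mathbf b_i=-\frac12\|\mathbf b_i\|_2^2$. By (8), $\mathbf H$ is a strict local minimum of the limit of $L_0$.

For $L$, write the rows as $\rho_i(\mathbf h_i+\mathbf b_i)$, with $\rho_i=1/(1+\gamma r_i)$. The linear terms cancel, and the limiting criterion exceeds its value at $\mathbf B=0$ by
$$Q_\gamma(\mathbf B)+\gamma\sum_i\rho_i\|\mathbf b_i^0\|_1+O(\|\mathbf B\|^3),$$
where
$$Q_\gamma(\mathbf B)=\frac12\sum_i\rho_i\big(\|\mathbf b_i\|_2^2-(\mathbf h_i\cdot\mathbf b_i)^2\big)+\frac12\operatorname{tr}\big((\mathbf B\mathbf H^T)^2\big).$$
Let $\mathbf S$ be the symmetric part of $\mathbf B\mathbf H^T$. In the Frobenius norm,
$$Q_0(\mathbf B)=\|\mathbf S\|^2-\tfrac12\sum_iS_{ii}^2\ge\tfrac12\|\mathbf S\|^2 .$$
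By Lemma 1, $Q_0$ is positive definite on $\{\mathbf B^0=0\}$, and so is $Q_\gamma$ for small $\gamma$. The remaining quadratic terms are $O(\|\mathbf B\|\,\|\mathbf B^0\|)$, and the $\ell_1$ term absorbs them. Thus $\mathbf B=0$ is a strict local minimum.

For the entropy, let $V_j$ equal $1$ or $v$ with equal probability, where $v$ is large. Conditioning on all the $V_j$ changes an entropy by at most $n\log2$. So, uniformly over unit vectors $\mathbf c$,
$$h(\mathbf c\cdot\mathbf s)=\tfrac12E\Big\{\log\sum_jc_j^2V_j\Big\}+O(1).$$
If $\mathbf c$ has $r$ nonzero entries, this is at most $\frac12(1-2^{-r})\log v+O(1)$. If $r$ of its entries are bounded away from zero, the same expression is a lower bound.

Consider the orthogonal matrices at a small fixed distance from $\mathbf H$. Their entries on the support of $\mathbf H$ are bounded away from zero, and by (8) so is at least one further entry. There $L_0$ exceeds its value at $\mathbf H$ by at least $\frac1{64}\log v-O(1)$. For large $v$ this is positive, so $L_0$ has a local minimum within that distance of $\mathbf H$. Such a matrix is not separating. ∎

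## 4 Conclusion

Under the assumptions of Theorem 4, strong super-Gaussianity excludes spurious local minima of the likelihood, the mutual information, and whitened contrasts for up to four sources. It also does so for up to three whitened outputs drawn from any number of sources. The least number of sources for which a spurious minimum can occur is therefore five, six or seven, and we have not been able to decide which. All the results concern population criteria and symmetric super-Gaussian sources.

## References

1. S.-I. Amari, T.-P. Chen, and A. Cichocki. Stability analysis of learning algorithms for blind source separation. *Neural Networks*, 10(8):1345–1351, 1997.
2. A. J. Bell and T. J. Sejnowski. An information-maximization approach to blind separation and blind deconvolution. *Neural Computation*, 7:1129–1159, 1995.
3. A. Benveniste, M. Goursat, and G. Ruget. Robust identification of a nonminimum phase system. *IEEE Trans. Automatic Control*, 25(3):385–399, 1980.
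4. J.-F. Cardoso and B. H. Laheld. Equivariant adaptive source separation. *IEEE Trans. Signal Processing*, 44(12):3017–3030, 1996.
5. N. Delfosse and P. Loubaton. Adaptive blind separation of independent sources: a deflation approach. *Signal Processing*, 45:59–83, 1995.
6. A. Eskenazis and L. Gavalakis. On the entropy and information of Gaussian mixtures. arXiv:2308.15997, 2023.
7. A. Eskenazis, P. Nayar, and T. Tkocz. Gaussian mixtures: entropy and geometric inequalities. *Annals of Probability*, 46(5):2908–2945, 2018.
8. A. V. Geramita and J. Seberry. *Orthogonal Designs: Quadratic Forms and Hadamard Matrices*. Marcel Dekker, 1979.
9. L. Goldstein and G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Annals of Applied Probability*, 7(4):935–952, 1997.
10. A. Hyvärinen. Fast and robust fixed-point algorithms for independent component analysis. *IEEE Trans. Neural Networks*, 10(3):626–634, 1999.
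11. J. Ma, Z. Liu, and L. Xu. A further result on the ICA one-bit-matching conjecture. *Neural Computation*, 17, 2005.
12. J. A. Palmer, K. Kreutz-Delgado, and S. Makeig. Strong sub- and super-Gaussianity. In *Latent Variable Analysis and Signal Separation*. Springer, 2010.
13. D.-T. Pham and J.-F. Cardoso. Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Trans. Signal Processing*, 49(9):1837–1848, 2001.
14. F. Vrins, D.-T. Pham, and M. Verleysen. Mixing and non-mixing local minima of the entropy contrast for blind source separation. *IEEE Trans. Information Theory*, 53(3):1030–1042, 2007.
15. R. E. Williamson. Multiply monotone functions and their Laplace transforms. *Duke Math. J.*, 23:189–207, 1956.
16. L. Xu. One-bit-matching theorem for ICA, convex-concave programming on polyhedral set, and distribution approximation for combinatorics. *Neural Computation*, 19, 2007.
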